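\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\nullsp}{Null}
\DeclareMathOperator{\supprt}{Supp}
\DeclareMathOperator{\nsc}{nsc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\smax}{s_{\max}}
\newcommand{\Tmax}{\mathcal{T}_{\max}}
\newcommand{\FO}{\mathcal{F}_\Omega}
\newcommand{\Un}{\mathcal{U}_n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pol}{\mathcal{P}}

\begin{document}

\title{How Many Spikes Can 1-Norm Minimization Recover from Consecutive Fourier Coefficients?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaba, Zhao, Vidal, Robinson and Mallada described the supports on which $\ell_1$-minimization always succeeds by one inequality for each nullspace vector of minimal support. For the partial discrete Fourier transform, their description needs a real signal of prime dimension, and it leaves the largest recoverable sparsity as a minimum over exponentially many index sets. In this paper, we determine that number for consecutive frequencies, in every dimension and for complex signals. If $d$ consecutive coefficients out of $n$ are missing, then all $s$-sparse signals are recovered if and only if $s(d+1)<n$. The classical guarantee is $2sd<n$. The main step is to show that consecutive indices form the worst support of each size, which also reduces the nullspace constant to a single linear program. The same bound on $s$, with an arbitrarily small relative margin, suffices for the much larger pattern of supports with at most $s$ points in every window of a suitable length. As a byproduct, we find the order of the recovery threshold for random supports.
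\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecovering} a spike train from a band of its Fourier coefficients is one of the oldest uses of $\ell_1$-minimization \cite{SaSy:86,DoSt:89}, and it is the discrete model of super-resolution \cite{CaFe:14}. The basic guarantee is that of Donoho and Stark \cite{DoSt:89}. If $d$ of the $n$ coefficients of the Discrete Fourier Transform (DFT) are missing, then every $s$-sparse signal is recovered provided that
\begin{equation}\label{eq:DS}
2sd<n .
\end{equation}
Exact answers are harder to obtain. They are governed by the nullspace constant, whose computation is NP-hard for general dictionaries \cite{TiPf:14}.

Kaba \emph{et al.} \cite{Kaba:19} showed that each dictionary has a largest recoverable sparsity pattern, its \emph{maximum abstract simplicial complex} (MASC), and characterized it through the nullspace vectors of minimal support. For graph incidence matrices this gave them the maximal recoverable sparsity level (MRSL) and the nullspace constant in closed form. Their results for the partial DFT are less complete, even when the observed frequencies form a low-pass band. The characterization \cite[Thm.~6, Cor.~2]{Kaba:19} assumes that $n$ is prime and the signal is real, and it involves $\binom{n}{d-1}$ inequalities for each support. The MRSL is bounded from below by \eqref{eq:DS} \cite[Cor.~3]{Kaba:19} and from above by sampling these inequalities at random.

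The continuous counterpart of the problem has been solved. It asks for the least measure of a subset of the circle that carries half of the $L^1$-norm of a trigonometric polynomial of degree $N$. Benyamini, Kro\'o and Pinkus \cite{BKP:12} bounded this measure by $\pi/(N+1)$. Malykhin and Ryutin \cite{MaRy:14} proved equality for large $N$, and Areshidze \cite{Ar:26} for all $N$. Areshidze, and Gorbachev and Tikhonov \cite{GoTi:26} for every $L^p$, showed that arcs are extremal. Both adapt the relative translation method of Abreu and Speckbacher \cite{AbSp:26}, in which one gap of the set is moved together with the zeros it contains.

We borrow that move, but the continuous results and their proofs do not carry over to the DFT. When $d$ is proportional to $n$, sums over the grid are not close to integrals. Moreover, those proofs differentiate along the translation and use the first variation of the norm. On the grid only whole steps are available, and the extremal polynomials vanish at grid points, which is exactly where the $\ell_1$-norm is not differentiable. We replace the variational computation by an exact identity for the differences of a dual certificate.

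Our question is the following: which sparsity levels, and which patterns, does $\ell_1$-minimization recover from a band of frequencies? The contributions are as follows.
\begin{enumerate}
\item We show that, for any real dictionary, a support needs to be tested only against the null vectors whose restriction to its complement has minimal support (\S~\ref{ssec:general}). For a band of frequencies, this characterizes the MASC for every $n$ and for complex signals (\S~\ref{ssec:band}).
\item We prove that a support that is not a run of consecutive indices becomes strictly harder to recover when a suitable one of its gaps is shifted by one step (\S~\ref{ssec:slide}). Hence the nullspace constant is given by one linear program.
\item Our main result is that all $s$-sparse signals are recovered if and only if
\[
s(d+1)<n
\]
(\S~\ref{ssec:main}). This replaces the constant $2d$ in \eqref{eq:DS} by the optimal one. For prime $n$, the same condition suffices for supports in arithmetic progression and \emph{arbitrary} frequencies (\S~\ref{ssec:pack}).
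\item If $s(d+1)\le(1-\varepsilon)n$, we show that the MASC contains every support with at most $s$ points in each window of length $O(s\varepsilon^{-1}\log(2/\varepsilon))$ (\S~\ref{ssec:local}). From this we obtain the threshold for random supports (\S~\ref{ssec:random}).
\end{enumerate}

\section{Preliminaries}
\subsection{Notation}
We mostly keep the notation of \cite{Kaba:19}. Indices lie in $\Un=\{0,\dots,n-1\}$ and are read modulo $n$. A sum $\sum_k$ runs over one period. For $S\subseteq\Un$ we write $S^c$ for the complement and
\[
\|x\|_S:=\sum_{k\in S}|x_k| .
\]
A nonzero vector has \emph{minimal support} in a subspace if no nonzero vector of the subspace has its support strictly contained in that of the given one.

An \emph{arc} is a nonempty set of cyclically consecutive indices, and $I_s:=\{0,\dots,s-1\}$. If $\emptyset\ne S\ne\Un$, the maximal arcs in $S$ are its \emph{blocks}, and the maximal arcs in $S^c$ are its \emph{gaps}. There are equally many of each. We always represent a block or a gap by consecutive integers.

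For $\Omega\subseteq\Un$, the partial DFT matrix $\FO$ has entries $n^{-1/2}e^{-2\pi ijk/n}$ with $j\in\Omega$ and $k\in\Un$. Throughout,
\[
d:=n-|\Omega|,\qquad 1\le d\le n-1 .
\]
We call $\Omega$ a \emph{band} if it is an arc.

\subsection{Recoverable Supports and the Nullspace Constant}
Given a dictionary $\Phi$ with $n$ columns and a signal $\bar x$, we consider
\begin{equation}\label{eq:l1}
\min_{\Phi x=\Phi\bar x}\|x\|_1 .
\end{equation}
Signals are complex unless we say otherwise. For real signals, both $x$ and the null vectors below are restricted to $\mathbb{R}^n$.

\begin{defn}
For a nonzero subspace $\V$ of $\mathbb{R}^n$ or $\mathbb{C}^n$ and $S\subseteq\Un$, let
\[
\theta(\V,S):=\max_{\eta\in\V\setminus\{0\}}\frac{\|\eta\|_S}{\|\eta\|_1},\quad
\kappa(\V,S):=\max_{\eta\in\V\setminus\{0\}}\frac{\|\eta\|_S}{\|\eta\|_{S^c}} .
\]
Thus $\kappa=\theta/(1-\theta)\in[0,\infty]$.
\end{defn}

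Every $\bar x$ supported in $S$ is the unique solution to \eqref{eq:l1} if and only if $\kappa(\nullsp(\Phi),S)<1$ \cite[Thm.~4.4]{FoRa:13}. These sets $S$ form the MASC, denoted by $\Tmax(\Phi)$. The \emph{nullspace constant} is
\[
\nsc(s,\Phi):=\max_{|S|\le s}\theta(\nullsp(\Phi),S).
\]
All $s$-sparse signals are recovered if and only if $\nsc(s,\Phi)<\frac12$. The largest such $s$ is the MRSL, which we denote by $\smax(\Omega)$ when $\Phi=\FO$.

\section{A Reduced Characterization of the MASC}
We first sharpen the characterization by vectors of minimal support and attach a dual certificate to it. We then specialize to bands.

\subsection{General Dictionaries}\label{ssec:general}
The equivalence of the real and complex nullspace properties is due to Foucart and Gribonval \cite{FoGr:10}. We need it in the following form.

\begin{lemma}\label{lem:complex}
If $\V\subseteq\mathbb{R}^n$ is a nonzero subspace, then $\theta(\V+i\V,S)=\theta(\V,S)$ for all $S$.
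\end{lemma}
\begin{proof}
Let $\eta\in\V+i\V$. For real $t$, the vector $\eta^t:=\mathrm{Re}(e^{it}\eta)$ lies in $\V$, so $\|\eta^t\|_S\le\theta(\V,S)\|\eta^t\|_1$. Integrating and using $\int_0^{2\pi}|\eta^t_k|\,dt=4|\eta_k|$ gives $\|\eta\|_S\le\theta(\V,S)\|\eta\|_1$. The other inequality is trivial.
\end{proof}

\begin{prop}\label{prop:dual}
Let $\V\subseteq\mathbb{R}^n$ be a nonzero subspace, and suppose that $\kappa:=\kappa(\V,S)<\infty$. Then there are $z\in\V$ and $y\in\V^\perp$ such that the following hold.
\begin{itemize}
\item[(i)] $\|z\|_S=\kappa\|z\|_{S^c}$, and the restriction $z_{S^c}$ has minimal support in $\V_{S^c}:=\{\eta_{S^c}:\eta\in\V\}$.
\item[(ii)] $y_k=\sgn z_k$ for $k\in S$.
\item[(iii)] $|y_k|\le\kappa$ and $y_kz_k=-\kappa|z_k|$ for $k\in S^c$.
\end{itemize}
\end{prop}
\begin{proof}
Since $\kappa<\infty$, restriction to $S^c$ is a linear bijection from $\V$ onto $\V_{S^c}$. Hence $\|\eta\|_S$ is a convex function of $\eta_{S^c}$. Its maximum over the unit $\ell_1$-ball of $\V_{S^c}$ is $\kappa$ and is attained at an extreme point $z_{S^c}$. The extreme points of the unit $\ell_1$-ball of a nonzero subspace are its unit vectors of minimal support \cite[Prop.~3]{Kaba:19}. This proves (i).

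Define $y$ on $S$ by (ii). The functional $\eta_{S^c}\mapsto-\sum_{k\in S}y_k\eta_k$ has norm at most $\kappa$ on $(\V_{S^c},\|\cdot\|_1)$. By the Hahn--Banach theorem it equals $\sum_{k\in S^c}y_k\eta_k$ for some numbers $|y_k|\le\kappa$. Then $y\in\V^\perp$. Taking $\eta=z$ gives $\sum_{k\in S^c}y_kz_k=-\kappa\|z\|_{S^c}$, which forces the equalities in (iii).
\end{proof}

\subsection{Partial DFT Matrices of Arbitrary Dimension}\label{ssec:band}
Let $\Pol_d$ be the space of real-valued functions on $\mathbb{R}$ of the form
\[
p(t)=\sum_{j=0}^{d-1}a_je^{\pi i(2j-d+1)t/n},\qquad a_j\in\mathbb{C}.
\]
It has real dimension $d$, and $\Pol_d+i\Pol_d$ consists of all such sums. We use three elementary facts.
\begin{itemize}
\item[(F1)] $\Pol_d$ is translation invariant, and its elements satisfy $p(t+n)=(-1)^{d-1}p(t)$.
\item[(F2)] A nonzero element of $\Pol_d+i\Pol_d$ has at most $d-1$ zeros modulo $n$. Indeed, up to a unimodular factor it is a polynomial in $e^{2\pi it/n}$ of degree less than $d$.
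\item[(F3)] $\Pol_d\cdot\Pol_h\subseteq\Pol_{d+h-1}$. In particular, if $|Z|=d-1$, then
\[
P_Z(t):=\prod_{a\in Z}\sin\frac{\pi(t-a)}{n}\in\Pol_d .
\]
\end{itemize}
We identify $p$ with the vector $(p(k))_{k\in\Un}$, and write $\theta_d(S):=\theta(\Pol_d,S)$ and $\kappa_d(S):=\kappa(\Pol_d,S)$. By (F1), both are unchanged when $S$ is translated.

For a band $\Omega$, write $\Omega^c=\{j_0,\dots,j_0+d-1\}$, and let $\gamma:=j_0+(d-1)/2$ be the center of the missing frequencies.

\begin{lemma}\label{lem:null}
If $\Omega$ is a band, then the null vectors of $\FO$ are
\begin{equation}\label{eq:null}
\eta_k=e^{2\pi i\gamma k/n}p(k),\qquad p\in\Pol_d+i\Pol_d,
\end{equation}
and $\theta(\nullsp(\FO),S)=\theta_d(S)$ for all $S$. If $\Omega=-\Omega$, then the real null vectors are those with $p\in\Pol_d$, and the same equality holds for real signals.
\end{lemma}
\begin{proof}
The nullspace is spanned by the vectors $(e^{2\pi ijk/n})_k$ with $j\in\Omega^c$. This gives \eqref{eq:null}, and Lem.~\ref{lem:complex} gives the equality. If $\Omega=-\Omega$, then $2\gamma\equiv0\pmod n$, so the exponential in \eqref{eq:null} is $\pm1$.
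\end{proof}

Consequently, every result below on bands also holds for real signals when $\Omega=-\Omega$. This includes the low-pass sets $\{-\bar m,\dots,\bar m\}$ studied in \cite{Kaba:19}, for which $\gamma=n/2$.

\begin{thm}\label{thm:masc}
Let $n$ be arbitrary, $\Omega$ a band and $S\ne\emptyset$. If $|S|>|\Omega|$, then $S\notin\Tmax(\FO)$. If $|S|\le|\Omega|$ and $S$ has blocks $S_1,\dots,S_b$, then
\begin{align}
\kappa_d(S)&=\max_{Z\subseteq S^c,\ |Z|=d-1}\frac{\|P_Z\|_S}{\|P_Z\|_{S^c}}\label{eq:circuits}\\
&=\max_{\substack{\sigma\in\{\pm1\}^b\\ \sigma_1=1}}\ \max_{\substack{p\in\Pol_d\\ \|p\|_{S^c}\le1}}\ \sum_{j=1}^b\sigma_j\sum_{k\in S_j}p(k),\label{eq:LPs}
\end{align}
and $S\in\Tmax(\FO)$ if and only if this number is less than one.
\end{thm}
\begin{proof}
If $|S|>|\Omega|$, then $|S^c|\le d-1$, so some $P_Z$ vanishes on $S^c$. Otherwise $|S^c|\ge d$, and $\kappa_d(S)<\infty$ by (F2). Take $z$ from Prop.~\ref{prop:dual}. By (F2), its zeros in $S^c$ are contained in a set $Z\subseteq S^c$ with $|Z|=d-1$. The restriction of $P_Z$ to $S^c$ has support $S^c\setminus Z\neq\emptyset$, so by minimality $z$ vanishes on all of $Z$. Subtracting a multiple of $P_Z$ from $z$ creates a $d$th zero. Hence $z$ is a multiple of $P_Z$, which proves \eqref{eq:circuits}.

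The right-hand side of \eqref{eq:LPs} is clearly at most $\kappa_d(S)$. A suitable multiple of $P_Z$ attains this value, because $P_Z$ has constant sign on each block. The last claim follows from Lem.~\ref{lem:null}.
\end{proof}

With $\Gamma=Z^c$, the inequalities $\|P_Z\|_S<\|P_Z\|_{S^c}$ are condition (C2) of \cite[Cor.~2]{Kaba:19}. Thm.~\ref{thm:masc} shows that this condition needs neither a prime dimension nor a real signal, and that only the sets $\Gamma\supseteq S$ matter. It also decides membership with $2^{b-1}$ linear programs, however long the blocks are.

\section{The Maximal Recoverable Sparsity Level}
In this section we show that arcs are the worst supports, and then decide which arcs belong to the MASC.

\subsection{Shifting a Gap}\label{ssec:slide}

\begin{thm}\label{thm:slide}
Let $d\ge2$, and let $S$ have at least two blocks and satisfy $|S|\le n-d$. Then $S$ has a gap $G=\{c,\dots,e-1\}$ such that the set
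\[
S_G:=(S\setminus\{c-1\})\cup\{e-1\}
\]
satisfies $\kappa_d(S_G)>\kappa_d(S)$.
\end{thm}
\begin{proof}
Put $\kappa:=\kappa_d(S)$. By Prop.~\ref{prop:dual} and the proof of Thm.~\ref{thm:masc}, there are $P=P_Z$, with $Z\subseteq S^c$ and $|Z|=d-1$, and $y\perp\Pol_d$ such that
\begin{equation}\label{eq:cert}
\begin{aligned}
&y(k)=\sgn P(k)\neq0 &&(k\in S),\\
&|y(k)|\le\kappa,\quad y(k)P(k)=-\kappa|P(k)| &&(k\notin S).
\end{aligned}
\end{equation}
Extend $y$ to $\mathbb{Z}$ by $y(k+n)=(-1)^{d-1}y(k)$. By (F1), \eqref{eq:cert} then holds for all integers $k$, and
\begin{equation}\label{eq:orth}
\sum_ky(k)p(k)=\sum_ky(k-1)p(k)=0\qquad(p\in\Pol_d).
\end{equation}

\emph{Step 1: Differences of the certificate.} Define the $n$-periodic sequence
\[
w(k):=\bigl(y(k-1)-y(k)\bigr)P(k).
\]
All real zeros of $P$ are integers outside $S$. Thus, if $k-1$ and $k$ are both in $S$, then $y(k-1)=y(k)$ and $w(k)=0$. The remaining indices are partitioned by the sets $\{c,\dots,e\}$, where $G=\{c,\dots,e-1\}$ runs over the gaps. So \eqref{eq:orth} gives
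\begin{equation}\label{eq:sumW}
\sum_GW_G=0,\qquad\text{where } W_G:=\sum_{k=c}^{e}w(k).
\end{equation}
For $k\in G$ we have $w(k)=y(k-1)P(k)+\kappa|P(k)|$. If $k>c$, then $|y(k-1)|\le\kappa$. If $k=c$, then $y(c-1)P(c)=|P(c)|$, since $P$ has no zero in $[c-1,c)$. Therefore
\begin{equation}\label{eq:wpos}
w\ge0\ \text{ on } G,\qquad w(c)=(1+\kappa)|P(c)| .
\end{equation}

\emph{Step 2: An identity for the shifted set.} Fix a gap $G$, and put $A:=Z\cap G$ and $B:=Z\setminus G$. We keep $G$ and its zeros in place and move everything else one step to the right:
\begin{align*}
Q(t)&:=P_A(t)P_B(t-1)\in\Pol_d,\\
T&:=S_G+1=\bigl((S+1)\setminus\{c\}\bigr)\cup\{e\}.
\end{align*}
The function $P_B$ has no zero in $[c-1,e]$. Hence each factor of
\[
v(t):=\frac{P_B(t-1)}{P_B(t)}=\prod_{a\in B}\Bigl(\cos\frac\pi n-\sin\frac\pi n\cot\frac{\pi(t-a)}n\Bigr)
\]
is positive and strictly increasing on $[c,e]$. So $v$ is positive and nondecreasing there, and it is strictly increasing if $B\ne\emptyset$.

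For $c\le k\le e$, we have $Q(k)=v(k)P(k)$, and $k\in T$ if and only if $k\in S$. For $e<k<c+n$, we have
\[
Q(k)=\frac{P_A(k)}{P_A(k-1)}\,P(k-1),
\]
where the quotient is positive because $P_A$ has no zero in $[e,c+n-1]$. In this second range, $k\in T$ if and only if $k-1\in S$. We apply \eqref{eq:cert} at $k$ in the first range and at $k-1$ in the second, and obtain
\[
\|Q\|_T-\kappa\|Q\|_{T^c}=\sum_{k=c}^{e}y(k)Q(k)+\!\!\sum_{k=e+1}^{c+n-1}\!\!y(k-1)Q(k).
\]
Subtracting $\sum_ky(k-1)Q(k)=0$ leaves $-\sum_{k=c}^ev(k)w(k)$ on the right. That is,
\begin{multline}\label{eq:key}
\|Q\|_T-\kappa\|Q\|_{T^c}\\
=-v(e)W_G+\sum_{k\in G}\bigl(v(e)-v(k)\bigr)w(k).
\end{multline}
By \eqref{eq:wpos}, all terms of the last sum are nonnegative.

\emph{Step 3: Strict increase.} Suppose that $\kappa_d(S_G)\le\kappa$ for every gap $G$. Since $\kappa_d(T)=\kappa_d(S_G)$, the left-hand side of \eqref{eq:key} is never positive. It follows that $W_G\ge0$ for every $G$, and so $W_G=0$ by \eqref{eq:sumW}. The last sum in \eqref{eq:key} must then vanish for every $G$.

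If $G$ does not contain all of $Z$, then $v$ is strictly increasing, so $w=0$ on $G$. In that case $w(e)=W_G=0$ as well, and $c\in Z$ by \eqref{eq:wpos}. Since $Z\ne\emptyset$, we conclude that every gap meets $Z$. There are at least two gaps, so none contains all of $Z$. Thus $w$ vanishes identically.

This means that $y(k-1)=y(k)$ for $k\notin Z$. The same holds at each $a\in Z$, as we see from \eqref{eq:orth} with $p(t)=P_{Z\setminus\{a\}}(t)\cos(\pi(t-a)/n)$. Hence $y$ is a nonzero constant. For even $d$ this contradicts $y(k+n)=-y(k)$. For odd $d$ it contradicts \eqref{eq:orth}, because $1\in\Pol_d$.
\end{proof}

\subsection{Covering and Packing by $d+1$ Translates}\label{ssec:pack}
The next lemma shows that $d+1$ arcs in the MASC cannot cover $\Un$. It is an explicit discrete counterpart of the upper bound in \cite{BKP:12}, which rests on the Hobby--Rice theorem.

\begin{lemma}\label{lem:cover}
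Let $s\le n$. If $s(d+1)\ge n$, then $\theta_d(I_s)\ge\frac12$. If $s(d+1)>n$, then $\theta_d(I_s)>\frac12$.
\end{lemma}
\begin{proof}
Since $d+1\le n\le s(d+1)$, we can partition $\Un$ into arcs $C_0,\dots,C_d$ of length at most $s$. Write $C_j=\mathbb{Z}\cap(\tau_j,\tau_{j+1})$ with half-integers $\tau_0<\dots<\tau_{d+1}=\tau_0+n$. Let $\Pi(t):=\prod_{j=0}^d\sin(\pi(t-\tau_j)/n)$ and
\begin{align*}
r_j(t)&:=\cot\frac{\pi(t-\tau_j)}n-\cot\frac{\pi(t-\tau_{j+1})}n\\
&\phantom{:}=\frac{\sin(\pi(\tau_{j+1}-\tau_j)/n)}{\sin(\pi(t-\tau_j)/n)\,\sin(\pi(\tau_{j+1}-t)/n)} .
\end{align*}
The function $r_j$ is positive on $C_j$ and negative on $C_j^c$, and the sum $\sum_{j=0}^dr_j$ telescopes to zero. By (F3), $p_j:=\Pi r_j$ lies in $\Pol_d$, and it has no integer zeros. Now
\begin{equation}\label{eq:cover}
\sum_{j=0}^d\bigl(\|p_j\|_{C_j}-\|p_j\|_{C_j^c}\bigr)=\sum_k|\Pi(k)|\sum_{j=0}^dr_j(k)=0 .
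\end{equation}
Enlarge each $C_j$ to an arc of length $s$. The left-hand side does not decrease, so one of its terms is nonnegative. If $s(d+1)>n$, then some arc is strictly enlarged, and one of the terms is positive.
\end{proof}

For the opposite direction, let $\Omega$ be arbitrary and let $t_0,\dots,t_d$ be integers. The nullspace of $\FO$ has dimension $d$, so the $d+1$ functionals $\eta\mapsto\eta_{t_j}$ are linearly dependent on it. It is also invariant under cyclic shifts. Hence there is a nonzero $\mu\in\mathbb{C}^{d+1}$ such that
\begin{equation}\label{eq:mu}
\sum_{j=0}^d\mu_j\eta_{k+t_j}=0\qquad(k\in\mathbb{Z},\ \eta\in\nullsp(\FO)).
\end{equation}
Given such a $\mu$, let $J$ be the set of indices at which $|\mu_j|$ is largest.

\begin{lemma}\label{lem:pack}
Suppose that the sets $S+t_0,\dots,S+t_d$ are pairwise disjoint, and let $U:=\bigcup_{j\in J}(S+t_j)$. Then every $\eta\in\nullsp(\FO)$ satisfies $\|\eta\|_S\le\|\eta\|_{S^c}$. If equality holds, then $\supprt(\eta)\subseteq U-t_l$ for every $l\in J$.
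\end{lemma}
\begin{proof}
Let $l\in J$. Apply \eqref{eq:mu} at $k-t_l$, use the triangle inequality, and sum over $k\in S$. This gives
\[
\|\eta\|_S\le\sum_{j\ne l}\frac{|\mu_j|}{|\mu_l|}\,\|\eta\|_{S+t_j-t_l}.
\]
The sets on the right are disjoint subsets of $S^c$. The weights are at most one, and they equal one only for $j\in J$. Both claims follow.
\end{proof}

For a band and equally spaced shifts, the set $J$ can be identified.

\begin{lemma}\label{lem:mu}
Let $\Omega$ be a band, $s(d+1)\le n$, and $t_j=js$. Then $\mu$ in \eqref{eq:mu} can be chosen so that $\lfloor d/2\rfloor\in J$, and so that $|J|\le2$ if $s(d+1)<n$.
\end{lemma}
\begin{proof}
The numbers $\zeta_j:=e^{2\pi ijs/n}$, $0\le j\le d$, are distinct. A divided difference of order $d$ annihilates polynomials of degree less than $d$, so \eqref{eq:mu} holds with $\mu_j=\zeta_j^{-j_0}\prod_{l\ne j}(\zeta_j-\zeta_l)^{-1}$. Put $\alpha:=\pi s/n$. Since $|\zeta_j-\zeta_l|=2\sin(|j-l|\alpha)$,
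\[
\frac{|\mu_j|}{|\mu_{j-1}|}=\frac{\sin((d+1-j)\alpha)}{\sin(j\alpha)}\qquad(1\le j\le d).
\]
The numerator minus the denominator equals
\[
2\cos\frac{(d+1)\alpha}2\,\sin\frac{(d+1-2j)\alpha}2 .
\]
As $(d+1)\alpha\le\pi$, the ratio is at least one for $2j\le d+1$ and at most one for $2j\ge d+1$. If $(d+1)\alpha<\pi$, it equals one only for $2j=d+1$.
\end{proof}

Before returning to bands, we record what Lem.~\ref{lem:pack} gives in the setting of \cite[Thm.~6]{Kaba:19}, where the frequencies are arbitrary.

\begin{prop}\label{prop:prime}
Let $n$ be prime and let $\Omega$ be any set with $2\le|\Omega|\le n-1$. Every set $S$ that has $d+1$ pairwise disjoint translates belongs to $\Tmax(\FO)$. This includes every arithmetic progression modulo $n$ with $|S|(d+1)<n$. In particular, all $2$-sparse signals are recovered if $2(d+1)<n$.
\end{prop}
\begin{proof}
Let $s=|S|\ge1$. Since $n$ is prime and $2\le d+1<n$, we have $s(d+1)\le n-1$. Suppose that equality holds in Lem.~\ref{lem:pack} for some $\eta\ne0$. Then $\eta$ vanishes on the difference set $U^c-\{t_l:l\in J\}$, where
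\[
|U^c|=n-s|J|\ge1+s(d+1-|J|)\ge d+2-|J| .
\]
The Cauchy--Davenport inequality $|X+Y|\ge\min\{n,|X|+|Y|-1\}$ shows that $\eta$ has at least $d+1$ zeros. This is impossible, because $\eta$ is a nontrivial combination of $d$ characters, and all square minors of a DFT matrix of prime order are nonzero \cite{Tao:05}. Finally, if $S$ is a progression with difference $u$ and $s(d+1)<n$, then its translates by $jsu$, $0\le j\le d$, are disjoint.
\end{proof}

\subsection{The Exact Level}\label{ssec:main}
We can now prove the main result of the paper.

\begin{thm}\label{thm:main}
Let $n$ be arbitrary, $\Omega$ a band, $d=n-|\Omega|$, and $1\le s\le|\Omega|$. The following hold.
\begin{itemize}
\item[(i)] $\nsc(s,\FO)=\theta_d(I_s)=\lambda/(1+\lambda)$, where $\lambda$ is the value of the linear program
\[
\max\Bigl\{\sum_{k=0}^{s-1}p(k):\ p\in\Pol_d,\ \sum_{k=s}^{n-1}|p(k)|\le1\Bigr\}.
\]
If $d\ge2$, arcs are the only sets of cardinality $s$ that attain $\nsc(s,\FO)$.
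\item[(ii)] $\nsc(s,\FO)$ is less than, equal to, or greater than $\frac12$ according as $s(d+1)$ is less than, equal to, or greater than $n$. Hence
\begin{equation}\label{eq:smax}
\smax(\Omega)=\Bigl\lfloor\frac{n-1}{n-|\Omega|+1}\Bigr\rfloor .
\end{equation}
\item[(iii)] Let $g:=\lceil n/(d+1)\rceil=\smax(\Omega)+1$. If $e^{-2\pi i\gamma k/n}\bar x_k>0$ for $g$ consecutive integers $k$, then $\bar x$ is not the unique solution to \eqref{eq:l1}, whatever its other entries are.
\end{itemize}
\end{thm}
\begin{proof}
We begin with (i). Since $\theta_d$ is monotone under inclusion, it suffices to consider $|S|=s$. If $d=1$, then $\theta_d(S)=s/n$ for all these sets. If $d\ge2$, then by Thm.~\ref{thm:slide} a maximizer has only one block. The linear program is \eqref{eq:LPs} with $b=1$.

For (ii), Lem.~\ref{lem:cover} settles the case $s(d+1)>n$. If $s(d+1)\le n$, then the translates $I_s+js$, $0\le j\le d$, are disjoint, and Lem.~\ref{lem:pack} gives $\theta_d(I_s)\le\frac12$. Together with Lem.~\ref{lem:cover}, this settles the case $s(d+1)=n$. Now let $s(d+1)<n$, and suppose that $\theta_d(I_s)=\frac12$. By Lems.~\ref{lem:pack} and \ref{lem:mu}, some nonzero null vector has at most $2s$ nonzero entries. But by (F2) their number is at least
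\[
n-d+1>s(d+1)-d+1=2s+(s-1)(d-1),
\]
which is a contradiction. Formula \eqref{eq:smax} follows, since $|\Omega|(d+1)\ge n$ implies $g\le|\Omega|$.

For (iii), let $I$ consist of the $g$ integers. By (ii) and \eqref{eq:circuits}, there is $p\in\Pol_d$ that is positive on $I$ and satisfies $\|p\|_I\ge\|p\|_{I^c}$. Let $\eta$ be the null vector \eqref{eq:null}. For small $\delta>0$,
\[
\|\bar x-\delta\eta\|_1\le\|\bar x\|_1-\delta\|p\|_I+\delta\|p\|_{I^c}\le\|\bar x\|_1 ,
\]
which completes the proof.
\end{proof}

For low-pass measurements, the theorem says that all $s$-sparse signals are recovered if and only if a single one is, namely $s$ consecutive unit spikes of alternating sign.

\begin{exm}
The table compares \eqref{eq:smax} with the guarantee \eqref{eq:DS} for some of the matrices used in the experiments of \cite[\S~VI-C]{Kaba:19}.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & $|\Omega|$ & Guaranteed by \eqref{eq:DS} & $\smax(\Omega)$\\
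\hline
19 & 15 & 2 & 3\\
1009 & 507 & 1 & 2\\
1009 & 907 & 4 & 9\\
1009 & 987 & 22 & 43\\
1009 & 1007 & 252 & 336\\
\hline
\end{tabular}
\end{center}
The first row agrees with the value computed there. For the second row, enumeration would involve about $10^{302}$ index sets.
\end{exm}

\begin{rem}
If $u$ is coprime to $n$, then permuting the columns shows that $S\in\Tmax(\mathcal{F}_{u\Omega})$ if and only if $uS\in\Tmax(\FO)$. So \eqref{eq:smax} holds whenever the frequencies form an arithmetic progression with difference coprime to $n$. For instance, \cite[Exm.~4]{Kaba:19} has $n=11$ and frequencies $2\cdot\{-2,\dots,2\}$. Here $\smax=1$, and the worst pairs are those with difference $\pm5$. These are the pairs found there to lie outside the MASC.
\end{rem}

\begin{rem}
Identity \eqref{eq:cover} remains true when each index $k$ carries a positive weight. Therefore no fixed weighted $\ell_1$-norm recovers a higher sparsity level than \eqref{eq:smax}.
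\end{rem}

\begin{rem}
The constants on the circle \cite{Ar:26,GoTi:26} are not upper bounds for the discrete ones. For $d=2$, a quarter of the circle carries at most the fraction $\sin(\pi/8)\simeq0.383$ of the $L^1$-norm. For $n=4$, however, \eqref{eq:circuits} gives $\theta_2(I_1)=\sqrt2-1\simeq0.414$.
\end{rem}

\section{Application to Local Sparsity and Random Supports}
The obstruction in Thm.~\ref{thm:main}(iii) is local. We now show that supports of size proportional to $n$ are recovered as long as they stay below the level \eqref{eq:smax} locally.

\subsection{Sparsity in Windows}\label{ssec:local}
For integers $s,\ell\ge1$, consider the abstract simplicial complex
\[
\mathcal{T}_{s,\ell}:=\{S:\ |S\cap I|\le s\text{ for every arc $I$ with }|I|\le\ell\}.
\]
Patterns of this kind arise in convolutional sparse coding \cite{PaSuEl:17} and are one of the motivations of \cite{Kaba:19}. We first need an explicit margin in Thm.~\ref{thm:main}(ii). It comes from the normalized Dirichlet kernel
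\[
\phi_h(t):=\frac{\sin(\pi ht/n)}{h\sin(\pi t/n)}=\frac1h\sum_{j=0}^{h-1}\cos\frac{\pi(2j-h+1)t}n\in\Pol_h .
\]

\begin{prop}\label{prop:margin}
Let $h\ge2$ be an integer with $s(d+h)\le n$ and $2sh\le n$. Then $\kappa_d(S)\le1-(hs/n)^2$ whenever $|S|\le s$.
\end{prop}
\begin{proof}
By Thm.~\ref{thm:main}(i) we may take $S=I_s$. Put $D:=d+h-1$ and $l:=\lfloor D/2\rfloor$. For $p\in\Pol_d$ and $k\in I_s$, the function $t\mapsto p(t)\phi_h(t-k)$ lies in $\Pol_D$. Through \eqref{eq:null} it defines a null vector for a band with $D$ missing frequencies. Applying \eqref{eq:mu} at $k-ls$, with $\mu$ from Lem.~\ref{lem:mu}, we get
\[
|p(k)|\le\sum_{0\le j\le D,\ j\ne l}|\phi_h((j-l)s)|\,|p(k+(j-l)s)| .
\]
Here $s\le|j-l|s\le n/2$, and the arcs $I_s+(j-l)s$ are disjoint subsets of $I_s^c$. Summing over $k$ gives $\kappa_d(I_s)\le\max_{s\le t\le n/2}|\phi_h(t)|$.

The kernel is positive and decreasing on $[0,n/(2h)]$. On $[n/(2h),n/2]$, its modulus is at most $1/(h\sin(\pi/(2h)))=\phi_h(n/(2h))$. So the maximum is $\phi_h(s)$. Since $\cos x\le1-4x^2/\pi^2$ for $|x|\le\pi/2$, and the mean of $(2j-h+1)^2$ is $(h^2-1)/3$,
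\[
\phi_h(s)\le1-\tfrac43(h^2-1)(s/n)^2\le1-(hs/n)^2 ,
\]
as claimed.
\end{proof}

We localize this estimate by averaging over the translates of a band-limited window, in the spirit of the large sieve inequalities of Donoho and Logan \cite{DoLo:92}.

\begin{thm}\label{thm:local}
Let $\Omega$ be a band, $0<\varepsilon<1$, and $s(d+1)\le(1-\varepsilon)n$. Then
\[
\mathcal{T}_{s,\ell}\subseteq\Tmax(\FO)\quad\text{for}\quad\ell\ge\frac{13s}{\varepsilon}\Bigl\lceil\log_2\frac{12}\varepsilon\Bigr\rceil .
\]
If instead $s(d+1)\ge n$, the inclusion fails for every $\ell$.
\end{thm}
\begin{proof}
The last claim and the case $\ell\ge n$ follow from Thm.~\ref{thm:main}. So let $\ell<n$, and put
\begin{align*}
q&:=\lceil\log_2(12/\varepsilon)\rceil\ge4, & h&:=\lceil\varepsilon n/(3s)\rceil,\\
N&:=\lfloor h/q\rfloor+1, & R&:=\lceil6sq/\varepsilon\rceil .
\end{align*}
Since $\varepsilon n/s>13q$, we have $2\le h\le\varepsilon n/(2s)$. The arc $I:=\{-R,\dots,R\}$ has length at most $12sq/\varepsilon+3\le\ell$. Our window is $\psi:=\phi_N^q\in\Pol_M$, where $M:=q(N-1)+1\le h+1\le n$.

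We first show that $\psi$ is concentrated on $I$. By orthogonality on the grid, each of its $M$ coefficients has modulus at most $\|\psi\|_1/n$. As $\psi(0)=1$, it follows that $\|\psi\|_1\ge n/M\ge n/(qN)$. Also, $|\phi_N(k)|\le n/(2N|k|)$ for $0<|k|\le n/2$, so
\[
\|\psi\|_{I^c}\le2\int_R^\infty\Bigl(\frac n{2Nt}\Bigr)^qdt=\frac{n}{N(q-1)}\Bigl(\frac n{2NR}\Bigr)^{q-1}.
\]
Since $NR>(h/q)R\ge2n$, we obtain
\begin{equation}\label{eq:tail}
\frac{\|\psi\|_{I^c}}{\|\psi\|_1}<\frac q{q-1}\,4^{1-q}\le8\cdot4^{-q}\le\frac{\varepsilon^2}{18}.
\end{equation}

Next, let $d':=d+M-1\le d+h$. Then $s(d'+h)\le sd+\varepsilon n\le n$ and $2sh\le n$. For $|S'|\le s$, Prop.~\ref{prop:margin} gives $\kappa_{d'}(S')\le1-\varepsilon^2/9$, and hence
\[
\theta_{d'}(S')\le\beta:=\tfrac12(1-\varepsilon^2/18).
\]

Now let $S\in\mathcal{T}_{s,\ell}$ and $0\ne p\in\Pol_d$. For each $t\in\Un$, we have $p(\cdot)\psi(\cdot-t)\in\Pol_{d'}$ and $|S\cap(I+t)|\le s$. Therefore
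\[
\sum_{k\in S\cap(I+t)}|p(k)\psi(k-t)|\le\beta\sum_k|p(k)\psi(k-t)| .
\]
Summing over $t$ yields $\|p\|_S\|\psi\|_I\le\beta\|p\|_1\|\psi\|_1$. By \eqref{eq:tail}, $\|\psi\|_I>2\beta\|\psi\|_1$. Thus $\|p\|_S<\frac12\|p\|_1$, and $S\in\Tmax(\FO)$.
\end{proof}

The theorem allows adjacent spikes with arbitrary phases, and it covers supports with $s\lfloor n/\ell\rfloor$ elements. We do not claim that the window length is optimal. For $s=1$ the hypothesis is a separation condition, and \cite{CaFe:14} needs no logarithmic factor.

\subsection{Random Supports}\label{ssec:random}
In \cite[Prop.~1]{Kaba:19}, the probability of recovering a random signal is bounded from below by the probability that its support lies in the MASC, and the two are compared numerically. When a fixed fraction of the spectrum is missing, we can locate both transitions up to constant factors.

\begin{cor}\label{cor:random}
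Fix an integer $g\ge2$ and $\varepsilon\in(0,1)$. Let $n\to\infty$ along a sequence of bands $\Omega=-\Omega$ with
\[
\frac1g\le\frac{d+1}n\le\frac{1-\varepsilon}{g-1}.
\]
Let $\bar x\in\mathbb{R}^n$ have a uniformly random support of size $s=s(n)$ and, given the support, independent uniform signs. The following hold with probability tending to one.
\begin{itemize}
\item[(i)] If $s/n^{1-1/g}\to0$, then $\supprt(\bar x)\in\Tmax(\FO)$, so $\bar x$ is the unique solution to \eqref{eq:l1}.
\item[(ii)] If $s/n^{1-1/g}\to\infty$, then $\bar x$ is not the unique solution to \eqref{eq:l1}, so $\supprt(\bar x)\notin\Tmax(\FO)$.
\end{itemize}
\end{cor}
\begin{proof}
By Thm.~\ref{thm:local}, $\mathcal{T}_{g-1,\ell}\subseteq\Tmax(\FO)$ for some $\ell$ depending only on $g$ and $\varepsilon$. The probability that some arc of length $\ell$ contains $g$ points of the support is at most $n\binom\ell g(s/n)^g$. This proves (i).

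For (ii), note that $g=\lceil n/(d+1)\rceil$, and fix $\lfloor n/g\rfloor$ disjoint arcs of length $g$. Let $X$ count those on which $\bar x$ satisfies the sign condition of Thm.~\ref{thm:main}(iii). Each arc does so with probability
\[
\rho:=2^{-g}\prod_{j=0}^{g-1}\frac{s-j}{n-j}.
\]
Two given arcs both do so with probability at most $\rho^2$, because $(s-j)/(n-j)$ is nonincreasing in $j$. Hence $\mathrm{Var}\,X\le\mathbb{E}X$, and Chebyshev's inequality gives $\mathbb{P}(X=0)\le1/(\lfloor n/g\rfloor\rho)\to0$.
\end{proof}

For example, if the lowest $60\%$ of the frequencies are observed, then $g=3$ for large $n$. The MRSL is two, while random signals are recovered up to a sparsity of order $n^{2/3}$ and no further.

\section{Conclusion}
We characterized the MASC of a partial DFT matrix with consecutive frequencies in every dimension and for complex signals, and showed that arcs are its worst supports. This gave the nullspace constant as the value of one linear program, and the exact recovery condition $s(d+1)<n$. These matrices therefore join graph incidence matrices as a class for which uniform sparse recovery can be decided by a formula. The same condition, applied in windows, describes a large part of the MASC and determines the threshold for random supports.

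For arbitrary frequencies the formula does not hold in composite dimension, since Dirac combs make \eqref{eq:DS} sharp when $n=2sd$. For prime $n$, Prop.~\ref{prop:prime} shows that $s(d+1)<n$ is sufficient for every $\Omega$ when $s\le2$. Whether this remains true for larger $s$ is left open.

\begin{thebibliography}{99}
\bibitem{Kaba:19} M.~D. Kaba, M.~Zhao, R.~Vidal, D.~P. Robinson, and E.~Mallada, ``What is the largest sparsity pattern that can be recovered by 1-norm minimization?'' arXiv:1910.05652.
\bibitem{SaSy:86} F.~Santosa and W.~W. Symes, ``Linear inversion of band-limited reflection seismograms,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~7, pp.~1307--1330, 1986.
\bibitem{DoSt:89} D.~L. Donoho and P.~B. Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol.~49, pp.~906--931, 1989.
\bibitem{CaFe:14} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, pp.~906--956, 2014.
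\bibitem{TiPf:14} A.~M. Tillmann and M.~E. Pfetsch, ``The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~1248--1259, 2014.
\bibitem{BKP:12} Y.~Benyamini, A.~Kro\'o, and A.~Pinkus, ``$L^1$-approximation and finding solutions with small support,'' \emph{Constr. Approx.}, vol.~36, pp.~399--431, 2012.
\bibitem{MaRy:14} Yu.~V. Malykhin and K.~S. Ryutin, ``Concentration of the $L_1$-norm of trigonometric polynomials and entire functions,'' \emph{Sb. Math.}, vol.~205, pp.~1620--1649, 2014.
\bibitem{Ar:26} N.~Areshidze, ``Sharp $L^1$ concentration inequalities for trigonometric polynomials,'' arXiv:2612.43261.
\bibitem{GoTi:26} D.~V. Gorbachev and S.~Yu. Tikhonov, ``Remez inequality in $L^p$,'' arXiv:2612.49233.
\bibitem{AbSp:26} L.~D. Abreu and M.~Speckbacher, ``Optimal concentration in the Paley--Wiener space,'' arXiv:2607.19192.
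\bibitem{FoRa:13} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{FoGr:10} S.~Foucart and R.~Gribonval, ``Real versus complex null space properties for sparse vector recovery,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~348, pp.~863--865, 2010.
\bibitem{Tao:05} T.~Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol.~12, pp.~121--127, 2005.
\bibitem{PaSuEl:17} V.~Papyan, J.~Sulam, and M.~Elad, ``Working locally thinking globally: Theoretical guarantees for convolutional sparse coding,'' \emph{IEEE Trans. Signal Process.}, vol.~65, pp.~5687--5701, 2017.
\bibitem{DoLo:92} D.~L. Donoho and B.~F. Logan, ``Signal recovery and the large sieve,'' \emph{SIAM J. Appl. Math.}, vol.~52, pp.~577--591, 1992.
\end{thebibliography}

\end{document}
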